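# Learning to Compress with Computational Differential Privacy: A Separation on a Cryptography-Free Task, from Sub-exponential Obfuscation and One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computational differential privacy (CDP) requires privacy only against efficient observers. For a single trusted curator, Bun, Chen and Vadhan (TCC 2016) and Ghazi et al. (FOCS 2023) gave tasks on which CDP outperforms statistical differential privacy. Both tasks have cryptography built into their definitions: a correct answer must contain a proof in a specified cryptographic proof system.

We give a separation for a task that mentions no cryptography. Each record is a tuple of $2\times2$ matrices modulo a power of 3. When the records differ by few elementary column operations, the curator must publish a lossless compression scheme for them. Success can be checked in polynomial time. Let $k$ be the security parameter. Assuming sub-exponentially secure indistinguishability obfuscation and one-way functions, an efficient mechanism satisfying indistinguishability-based CDP compresses records to an $o(1)$ fraction of their length, given only $\omega(\log k)$ of them. Unconditionally, no statistically private mechanism of any running time saves a constant fraction of the length, even with $n=k^c$ records, $\varepsilon=k^c$ and $\delta=o(1/n)$. Here $c$ is any constant fixed before the task is chosen.

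## 1 Introduction

Differential privacy [DMNS06] limits what the result of a data analysis reveals about any one person, no matter how much computation an observer performs. *Computational* differential privacy (CDP) [BNO08, MPRV09] imposes the same limit on polynomial-time observers only. When the data are divided among several parties, this relaxation improves accuracy for basic statistics. Its value is far less clear in the client-server model, where one trusted curator sees all the data.

Groce, Katz and Yerukhimovich [GKY11] showed that in this model CDP does not help with low-dimensional numerical queries, nor through black-box use of common primitives. Bun, Chen and Vadhan [BCV16] then found a task that is efficiently solvable with CDP but not efficiently solvable with differential privacy. The task is to output a witness indistinguishable proof that a digital signature exists. They asked whether CDP can solve a task that is *impossible* under differential privacy, and whether a separation holds for a *more natural* task (see also [Vad17, Sect. 10]).

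Ghazi, Ilango, Kamath, Kumar and Manurangsi [GIK+23] answered the first question. They assume keyless collision-resistant hash functions, a form of differing-inputs obfuscation, and non-interactive witness indistinguishable proofs. Their task is again cryptographic. It concerns only datasets with a prescribed hash value, and its answers must carry cryptographic proofs. These separations leave open the possibility that cryptography helps a curator only when the problem is itself about cryptography.

We show that it also helps with *learning a lossless compression scheme*. The curator publishes circuits $\mathrm{Enc}$ and $\mathrm{Dec}$. It succeeds if $\mathrm{Enc}$ has short outputs and $\mathrm{Dec}(\mathrm{Enc}(x))=x$ for every row $x$. The *rate* of the scheme is the output length of $\mathrm{Enc}$ divided by $\log|\mathcal X|$, where $\mathcal X$ is the data universe.

In our universe a row is a tuple of $2\times 2$ matrices of determinant one modulo a power of 3. A *move* adds $\pm2$ times one column of a matrix to the other column. A dataset is a *cluster* if corresponding matrices in any two rows are a small number of moves apart. Compression is required on clusters, and privacy is required on all datasets.

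**Theorem 1 (Main, informal).** *For every constant $c$ there is a choice of polynomial-size parameters for this task such that the following hold.*

1. *Assume sub-exponentially secure indistinguishability obfuscation and one-way functions. For every constant $\varepsilon>0$ there is a polynomial-time $\varepsilon$-IND-CDP mechanism that achieves rate $1/k$, with probability at least $1-1/k$, on clusters of $n=\omega(\log k)$ rows.*
2. *Unconditionally, if $n,\varepsilon\le k^c$ and $\delta=o(1/n)$, then no $(\varepsilon,\delta)$-differentially private mechanism achieves rate $0.99$ with probability $0.01$ on all clusters of $n$ rows.*

The task is thus impossible for statistical privacy at these sample sizes, its definition is free of cryptography, and its answers are efficiently checkable. The gap in the number of rows is nearly exponential. The theorem also separates the indistinguishability-based and simulation-based forms of CDP, even when the simulator is allowed a polynomially large $\varepsilon$.

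The notion of cluster is chosen for its geometry. We do not obtain a separation for clusters in Hamming or Euclidean space, or for counting queries, which were the example suggested in [BCV16].

**Relation to Earlier Work.** The barriers of [GKY11], and their extension to metrics of small doubling dimension [BCV16], do not apply here. Our outputs are programs, and obfuscation uses the code of a one-way function.

The closest work is [GIK+23]. From it we take the idea of publishing an obfuscated small set around the data, part of whose boundary no efficient observer can find. The obstacle is that an observer can explore the set adaptively. Ghazi et al. prevent exploration by restricting attention to the preimages of a keyless hash function. In our setting the observer can move freely, and the shape of the set must itself defeat exploration. We also need no proof that the set is small, because a short encoding already certifies this. The low diameter set problem of [GIK+23] on the full hypercube is not settled by our results.

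**Construction and Techniques.** Consider one coordinate. Matrices and moves form a 4-regular graph studied by Margulis [Mar82]. It is an expander, yet it looks like a tree up to a large radius. A matrix near $x$ is determined by $x$ and its own low-order digits. So $\mathrm{Enc}$ can keep just those digits, while $\mathrm{Dec}$ stores a row $x$ as its *root* and decodes within a bounded distance of it. The difficulty is to hide which row was used.

Cut a small pseudorandom fraction of the edges. Two nearby roots usually lie in the same component, so we might restrict the decoder to that component. But the component extends past the decoding radius. An observer can follow it one edge at a time, find where decoding stops, and locate the root.

We therefore use $k$ families of cuts, and enforce them with *staggered delays*. A path that crosses a cut of level $h$ is rejected only $hL$ steps later, for a suitable $L$. Intuitively, an observer who wants to locate a cut of level $h$ must extend the path a long way while avoiding all lower levels. If it does find a cut, that extension is wasted. The cost of exploration should therefore multiply at every level.

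Section 4 proves, from indistinguishability obfuscation, that the program's behavior far from the root is hidden. As in [BPR15], we alter the program at one random location and propagate the change. Here the location is a pattern of positions of cuts. To move the change up one level, we show that the paths avoiding a long stretch of cuts are distributed like those on which a secret contestant survives an elimination tournament.

For the lower bound, expansion implies that any scheme that compresses a vertex carries a signal about which endpoint of a random incident edge the data occupied. (This is akin to the failure of "property A" for expanders and graphs of large girth [Wil11].) A fingerprinting argument in the style of [BS98, BUV14] adds up these signals over the coordinates. Extracting the signal requires a flow computation on an exponentially large graph, so the attack is inefficient.

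## 2 Preliminaries

### 2.1 Statistical and Computational Differential Privacy

Logarithms are to base 2 unless written $\ln$, and $\log^+ z=\max\{0,\log z\}$, with $\log^+0=0$. A dataset is a tuple $D\in\mathcal X^n$. Two datasets are *adjacent* if they differ in at most one row. In computational statements, $n$ and $\log|\mathcal X|$ are polynomial in the security parameter $k$.

We write $\approx$ for computational indistinguishability. This means that, for each polynomial bound on the size of a distinguishing circuit, the advantage is at most a negligible function of $k$. The bound is uniform over the datasets, vertices and circuits appearing in the statement.

**Definition 1 ([DMNS06, DKM+06]).** A mechanism $M$ is *$(\varepsilon,\delta)$-differentially private* if, for all adjacent $D,D'$ and all events $S$,
$$\Pr[M(D)\in S]\le e^\varepsilon\Pr[M(D')\in S]+\delta .$$

**Definition 2 ([MPRV09]).** A sequence of mechanisms $\{M_k\}$ is *$\varepsilon$-IND-CDP* if, for all adjacent $D,D'$ and all polynomial-size circuits $A$,
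$$\Pr[A(M_k(D))=1]\le e^\varepsilon\Pr[A(M_k(D'))=1]+\mathrm{negl}(k).$$
The negligible function may depend on the size bound for $A$. The sequence is *$\varepsilon$-SIM-CDP* if there are $(\varepsilon,\mathrm{negl}(k))$-differentially private mechanisms $M'_k$, not necessarily efficient, with $M_k(D)\approx M'_k(D)$ for all $D$.

### 2.2 Utility

Following [BCV16], a task is given by a polynomial-time predicate $u(D,r)$ on datasets and answers. A mechanism $M$ is *$\alpha$-useful* for $u$ if $\Pr[u(D,M(D))=1]\ge\alpha$ for every $D\in\mathcal X^n$. Efficiency of $u$ matters, since otherwise a pseudorandom generator gives a trivial separation.

### 2.3 Obfuscation and Pseudorandom Functions

**Definition 3 ([BGI+12]).** An *indistinguishability obfuscator* is a probabilistic polynomial-time algorithm $i\mathcal O(1^\Lambda,C)$ that outputs a circuit computing the same function as $C$. It is *sub-exponentially secure* if there is a constant $\kappa>0$ with the following property. For every polynomial $p$ and all large $\Lambda$, if $C_0,C_1$ compute the same function and have equal size at most $p(\Lambda)$, then no circuit of size $p(\Lambda)$ distinguishes their obfuscations with advantage above $2^{-\Lambda^\kappa}$.

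**Assumption 1.** There is a sub-exponentially secure indistinguishability obfuscator. There is also a one-way function that circuits of size $2^{\Lambda^\kappa}$ invert with probability at most $2^{-\Lambda^\kappa}$, for some $\kappa>0$ and all large input lengths $\Lambda$.

Such obfuscators follow from the sub-exponential hardness of well-studied problems [JLS21]. We use two standard consequences of Assumption 1.

**Theorem 2 (Puncturable pseudorandom functions [GGM86, HILL99, BW13, KPTZ13, BGI14]).** *Under Assumption 1, and after decreasing $\kappa$ if necessary, there are efficient keyed functions $F_K$ with any polynomial input and output lengths and the following property. From $K$ and an input $z$ one can efficiently derive a punctured key $K\{z\}$ that evaluates $F_K$ at every input except $z$. For each fixed $z$, circuits of size $\mathrm{poly}(\Lambda)$ that are given $K\{z\}$ distinguish $F_K(z)$ from uniform with advantage at most $2^{-\Lambda^\kappa}$.*

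**Lemma 1 (Hidden point tests).** *Under Assumption 1, one can efficiently sample a uniform $y\in\{0,1\}^k$ together with circuits $T^{\rm on}$ and $T^{\rm off}$ such that:*

1. *Except with negligible probability, $T^{\rm on}$ accepts exactly $y$ and $T^{\rm off}$ accepts nothing.*
2. *$T^{\rm on}\approx T^{\rm off}$ for a distinguisher that is not given $y$.*

The proof is in Appendix A.

### 2.4 The Margulis Graphs

A *path* is a walk that never immediately reverses an edge.

**Definition 4.** A graph with vertices named by bit strings is *$r$-routable* if any two vertices are joined by at most one path of length at most $r$, and a polynomial-time algorithm finds this path or reports that there is none.

In an $r$-routable graph, the paths of length at most $r$ from a vertex $v$ form a tree, which we call the *tree at $v$*. Each edge of this tree has the same position on every such path through it. We call this position its *depth*.

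Let $V_N=\mathrm{SL}_2(\mathbb Z/3^N\mathbb Z)$, so that $|V_N|=8\cdot3^{3N-2}\ge 2^{4N}$. Let $H_N$ be the 4-regular graph that joins each $v\in V_N$ to $va^{\pm1}$ and $vb^{\pm1}$, where
$$a=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad b=\begin{pmatrix}1&0\\2&1\end{pmatrix}.$$
Paths from a given vertex correspond to reduced words in $a^{\pm1},b^{\pm1}$. The next lemma is essentially from [Mar82], and we prove it in Appendix A.

**Lemma 2.** *The integer matrices $a,b$ generate a free group, and $H_N$ is $(N-1)$-routable.*

A $\Delta$-regular graph on $V$ has *expansion $\eta$* if every set $S\subseteq V$ has at least $\eta\Delta\min\{|S|,|V\setminus S|\}$ edges leaving it.

**Theorem 3 ([BV12]).** *There is a constant $\eta>0$ such that every $H_N$ has expansion $\eta$.*

Bourgain and Varjú prove that, for any fixed finite symmetric generating set of a Zariski-dense subgroup of $\mathrm{SL}_2(\mathbb Z)$, the Cayley graphs of its reductions modulo all integers form an expander family. A free subgroup of rank two is Zariski dense. Our subgroup reduces onto $V_N$ because 2 is a unit modulo $3^N$, so the powers of $a$ and $b$ give all elementary matrices.

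## 3 Separating CDP and Differential Privacy by Compression

This section defines the task and proves the separation. One ingredient, Theorem 5, is deferred to Sect. 4. We write $u_\lambda$ for the utility function that asks for compression at rate $\lambda$.

**Theorem 4 (Main).** *Fix an integer $c\ge1$, and let $\mathcal X_k$ and $u_\lambda$ be as in Sect. 3.1.*

1. *Suppose Assumption 1 holds. Let $\varepsilon=\varepsilon(k)\in(0,1]$ be efficiently computable, and let $n=n(k)\le\mathrm{poly}(k)$ satisfy $\varepsilon n=\omega(\log k)$. Then there is a polynomial-time $\varepsilon$-IND-CDP mechanism on $\mathcal X_k^n$ that is $(1-1/k)$-useful for $u_{1/k}$ for all large $k$.*
2. *Unconditionally, let $n,\varepsilon\le k^c$ and $\gamma\in(0,1)$. If an $(\varepsilon,\delta)$-differentially private mechanism on $\mathcal X_k^n$ is $\alpha$-useful for $u_{1-\gamma}$, then*
$$\alpha\gamma=O(1/k+n\delta).$$

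**Corollary 1.** *Under Assumption 1, the mechanism of part 1 with $n\le k^c$ is $\varepsilon$-IND-CDP but not $k^c$-SIM-CDP.*

*Proof.* The predicate $u_{1/k}(D,\cdot)$ is an efficient distinguisher. A simulator would therefore be $(1-o(1))$-useful for $u_{1/k}$, contradicting part 2. ∎

### 3.1 The Task

Set $d=k^{4c+2}$ and $\rho=k^c$. Let $q$ be the least power of two with $q\ge24k^2d\rho$, and put
$$w=qk,\qquad R=3(k+1)w,\qquad \ell=R+2w+1,\qquad N=2k\ell .$$
All of these are polynomial in $k$. The task itself depends only on $d$, $\rho$ and $N$.

**Data Universe:** $\mathcal X_k=V_N^d$. We write $x[j]$ for the $j$-th coordinate of a row $x$.

**Clusters:** Rows $x,x'$ are *close* if, for every $j$, the distance between $x[j]$ and $x'[j]$ in $H_N$ is at most $\rho$. A dataset is a *cluster* if its rows are pairwise close.

**Output Space:** Pairs of Boolean circuits $(\mathrm{Enc},\mathrm{Dec})$, together with a failure symbol $\bot$.

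**Utility Function:** If $D$ is not a cluster, then $u_\lambda(D,r)=1$ for every $r$. If $D$ is a cluster, then $u_\lambda(D,r)=1$ exactly when $r=(\mathrm{Enc},\mathrm{Dec})$, the circuit $\mathrm{Enc}$ has at most $\lambda\log|\mathcal X_k|$ output bits, and
$$\mathrm{Dec}(\mathrm{Enc}(x))=x\qquad\text{for every row }x\text{ of }D.$$

By Lemma 2, $u_\lambda$ is computable in polynomial time.

We first describe a scheme that ignores privacy. For $x\in V_N$, let $\bar x\in V_\ell$ be its reduction modulo $3^\ell$. Define the *local decoder* $g_x$ on $V_\ell$ by
$$g_x(z)=\begin{cases}x\omega&\text{if }z=\bar x\omega\text{ for a reduced word }\omega\text{ of length at most }R+w,\\ \bot&\text{otherwise.}\end{cases}$$
Lemma 2 shows that $g_x$ is well defined and efficient. It recovers every matrix within distance $R+w$ of $x$ from its reduction.

Let $\mathrm{Enc}_0$ reduce all $d$ coordinates modulo $3^\ell$. Its output fits in $8d\ell$ bits, whereas $\log|\mathcal X_k|\ge4dN$. So its rate is at most $1/k$.

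*Remark 1.* Some restriction on $\delta$ and $n$ in Theorem 4 is necessary. Publishing the local decoders of a random row solves the task with $(0,1/n)$-differential privacy. Alternatively, the exponential mechanism [MT07] can select $x\in\mathcal X_k$, scored by the number of rows close to it. On a cluster, the score is zero with probability at most $|\mathcal X_k|e^{-\varepsilon n/2}$. Otherwise $x$ is within distance $2\rho$ of every row in every coordinate. Hence $O(\log|\mathcal X_k|/\varepsilon)$ rows suffice for pure differential privacy.

### 3.2 Guarded Programs

The following construction works in any $(R+2w)$-routable graph $H$ whose vertex names have length $\nu=\mathrm{poly}(k)$. We will apply it to $H_\ell$.

Choose $\Lambda=\mathrm{poly}(k)$ with $\Lambda\ge k$ and $\Lambda^\kappa\ge2\nu+k$. Use $\Lambda$ as the security parameter for $i\mathcal O$ and for a puncturable pseudorandom function $F_K$. Programs are padded before obfuscation to a common polynomial size, large enough for all the programs in Sect. 4.

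The key $K$ assigns a *label* $F_K(e,h)\in\mathbb Z_q$ to each undirected edge $e$ and each *level* $h\in[k]$. The edge is *$h$-cut* if this label is 0. A path is *clean* if none of its edges is cut at any level.

For a path $\pi=(e_1,\dots,e_t)$, let $\tau_h$ be the position of its first $h$-cut edge, or $\infty$ if there is none. Put $L=3w$. We call $\pi$ *admissible* if
$$t<\tau_h+hL\qquad\text{for every }h\in[k]. \tag{1}$$

> **Algorithm 1.** $\mathrm{Guard}[K,v,g]$
>
> **Constants:** a key $K$, a root vertex $v$, and a circuit $g$
>
> **Input:** a vertex $z$
>
> 1. Find the path $\pi$ of length at most $R+2w$ from $v$ to $z$. If there is none, output $\bot$.
> 2. If $\pi$ is admissible, output $g(z)$. Otherwise output $\bot$.

Admissible paths can be longer than $R$. Nevertheless, the obfuscated program hides what $g$ does at their endpoints. For a set of edges $E_0$, write $F_K|_{E_0}$ for their labels at all levels.

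**Theorem 5.** *Suppose Assumption 1 holds. Fix a vertex $v$ and a polynomial-size set $E_0$ of edges of depth at most $w$ in the tree at $v$. Let $g,g'$ be polynomial-size circuits that agree on all vertices within distance $R$ of $v$. Then, for a random key $K$,*
$$\big(F_K|_{E_0},\ i\mathcal O(\mathrm{Guard}[K,v,g])\big)\approx\big(F_K|_{E_0},\ i\mathcal O(\mathrm{Guard}[K,v,g'])\big).$$

The next lemma lets us use Theorem 5 to move the root.

**Lemma 3.** *Let $x,x'\in V_N$ be at distance at most $w$, and let $H=H_\ell$.*

1. *The circuits $g_x$ and $g_{x'}$ agree on all vertices within distance $R$ of $\bar x$.*
2. *If the shortest path from $\bar x$ to $\bar x'$ is clean, then $\mathrm{Guard}[K,\bar x,g_{x'}]$ and $\mathrm{Guard}[K,\bar x',g_{x'}]$ compute the same function.*

*Proof.* Write $x'=x\omega_0$ with $|\omega_0|\le w$. If $z=\bar x\omega$ with $|\omega|\le R$, then $z=\bar x'\omega_0^{-1}\omega$. The reduced form of $\omega_0^{-1}\omega$ has length at most $R+w$. Hence $g_{x'}(z)=x'\omega_0^{-1}\omega=g_x(z)$.

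For part 2, both programs output $\bot$ unless $z$ is within distance $R+w$ of $\bar x'$. In the remaining case both programs find a path to $z$, and both paths lie in the tree at $\bar x$. They differ only in initial segments, which are contained in the clean path between the roots. So at each level they have the same first cut edge, if any, followed by the same number of edges. Condition (1) depends only on these numbers. ∎

### 3.3 An IND-CDP Algorithm

The mechanism privately tests whether most rows are joined by clean paths. If so, it uses one such row as the root. The test follows the propose-test-release approach [DL09], with a count of compatible pairs as in [TCK+22].

> **Algorithm 2.** $M_k^{\rm CDP}$
>
> **Input:** $D=(x_1,\dots,x_n)\in\mathcal X_k^n$
>
> 1. Sample independent keys $K_1,\dots,K_d$. Call rows $x,x'$ *linked* if they are close and, for every $j$, the shortest path from $\bar x[j]$ to $\bar x'[j]$ in $H_\ell$ is clean under $K_j$.
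> 2. Let $\deg_i$ be the number of indices $i'\in[n]$, including $i$, for which $x_i$ and $x_{i'}$ are linked. Set
> $$\mathrm{score}(D)=\frac1n\sum_{i=1}^n\max\{0,\ \deg_i-2n/3\}.$$
> 3. If $\mathrm{score}(D)=0$ or $\mathrm{score}(D)+\mathrm{Lap}(2/\varepsilon)<n/8$, output $\bot$.
> 4. Let the *root* $x$ be the first row $x_i$ with $\deg_i>2n/3$.
> 5. Output $(\mathrm{Enc}_0,\mathrm{Dec})$, where $\mathrm{Dec}$ applies $i\mathcal O(\mathrm{Guard}[K_j,\bar x[j],g_{x[j]}])$ to coordinate $j$.

Step 3 amounts to tossing one biased coin. Approximating its bias within $2^{-k}$ changes all probabilities negligibly, and the algorithm then runs in polynomial time. Below we put $\delta_0=\frac12e^{-\varepsilon n/16}$, which is negligible. The next two lemmas, under the hypotheses of part 1 of Theorem 4, prove that part.

**Lemma 4.** *For all large $k$, the mechanism $M_k^{\rm CDP}$ is $(1-1/k)$-useful for $u_{1/k}$.*

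*Proof.* Let $D$ be a cluster. Whether two given rows are linked depends on at most $d\rho k$ labels. They are therefore unlinked with probability at most
$$d\rho k/q+\mathrm{negl}(k)\le 1/(24k)+\mathrm{negl}(k).$$
By Markov's inequality, the fraction of unlinked ordered pairs exceeds $1/12$ with probability at most $1/(2k)+\mathrm{negl}(k)$. If it does not, then $\mathrm{score}(D)\ge 11n/12-2n/3=n/4$, and Step 3 outputs $\bot$ with probability at most $\delta_0$.

Every path of length at most $\rho\le L$ is admissible, whatever its labels. Thus the scheme in Step 5 correctly decodes every element of $\mathcal X_k$ that is close to the root, including every row of $D$. ∎

**Lemma 5.** *The mechanism $M_k^{\rm CDP}$ is $\varepsilon$-IND-CDP.*

*Proof.* Fix adjacent datasets $D,D'$ and a polynomial-size adversary $A$. We may assume $n\ge3$. For fixed keys $\mathbf K=(K_1,\dots,K_d)$, let $p$ and $p'$ be the probabilities of passing Step 3 on $D$ and on $D'$.

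Changing a row changes its own summand in Step 2 by at most $n/3$, and every other summand by at most 1. So the score has sensitivity at most 2. Rejecting a score of zero changes the passing probability by at most $\delta_0$. The guarantee of the Laplace mechanism gives
$$p\le e^\varepsilon p'+e^\varepsilon\delta_0,\qquad 1-p\le e^\varepsilon(1-p')+\delta_0. \tag{2}$$

Let $p_*=\min\{p,e^\varepsilon p'\}$. When $p_*>0$, both datasets have roots, which we call $x$ and $x'$. Let $P(\mathbf K,x)$ be the probability that $A$ accepts the output of Step 5 with root $x$. We claim that
$$\mathbb E_{\mathbf K}[p_*P(\mathbf K,x)]\le\mathbb E_{\mathbf K}[p_*P(\mathbf K,x')]+\mathrm{negl}(k). \tag{3}$$

Call a row of $D$ or $D'$ *popular* if it is close to more than $2n/3$ rows of its dataset. This does not depend on the keys. Two subsets of $[n]$ of size greater than $2n/3$ share an index at which $D$ and $D'$ agree. Hence any two popular rows are within distance $2\rho$ in every coordinate. By the same argument, if $p_*>0$ then $x$ and $x'$ are linked to a common row. In that case the shortest path from $\bar x[j]$ to $\bar x'[j]$ is clean for every $j$.

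Let $E_j$ consist of the edges on the shortest paths in $H_\ell$, in coordinate $j$, from popular rows to the rows of $D$ or $D'$ close to them. In the tree at the $j$-th reduced coordinate of any popular row, these edges have depth at most $3\rho\le w$. A row that is not popular contributes nothing to the score and cannot be a root. Therefore the labels $F_{K_j}|_{E_j}$, for $j\in[d]$, determine $p_*$ and both roots.

Split the expectations in (3) according to the indices of the two roots. There are at most $n^2$ pairs of indices. Fix one pair, so that $x$ and $x'$ are fixed popular rows. Consider a distinguisher that receives the labels on the sets $E_j$ and a decoder. If the labels select this pair of roots, then with probability $p_*$ it runs $A$ and returns its answer. Otherwise it rejects.

Now change the decoder one coordinate at a time, through the obfuscations of
$$\mathrm{Guard}[K_j,\bar x[j],g_{x[j]}],\qquad \mathrm{Guard}[K_j,\bar x[j],g_{x'[j]}],\qquad \mathrm{Guard}[K_j,\bar x'[j],g_{x'[j]}].$$
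The first change is indistinguishable by Theorem 5 and Lemma 3(1). For the second change, fix the keys. If the distinguisher does not always reject, then the path between the roots is clean, so Lemma 3(2) and the security of $i\mathcal O$ apply. Summing over coordinates and pairs of indices proves (3).

Finally, let $P_\bot=\Pr[A(\bot)=1]$. By (2) and (3),
$$\begin{aligned}\Pr[A(M_k^{\rm CDP}(D))=1]&\le\mathbb E\big[e^\varepsilon(1-p')P_\bot+p_*P(\mathbf K,x)\big]+\mathrm{negl}(k)\\&\le e^\varepsilon\,\mathbb E\big[(1-p')P_\bot+p'P(\mathbf K,x')\big]+\mathrm{negl}(k).\end{aligned}$$
The last expectation equals $\Pr[A(M_k^{\rm CDP}(D'))=1]$. ∎

### 3.4 Impossibility of Differential Privacy

We prove a more general lower bound. It applies to any mechanism that outputs a probability distribution $\mu$ on the data universe, and it limits the number of bits $\log^+(|\mathcal X|\mu(x))$ that $\mu$ saves on a row $x$.

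**Proposition 1.** *Let $H$ be a regular graph on $V$ with expansion $\eta$, and let $\mathcal X=V^d$. There is a distribution on datasets $D=(x_1,\dots,x_n)$, whose rows are pairwise within distance 1 in every coordinate, with the following property. For every $(\varepsilon,\delta)$-differentially private $M$ that outputs a distribution on $\mathcal X$,*
$$\mathop{\mathbb E}_{D,\ \mu\leftarrow M(D)}\left[\frac{\log^+(|\mathcal X|\mu(x_1))}{\log|\mathcal X|}\right]\le\Big(2+\frac1\eta\Big)\xi+\frac2{\log|V|},$$
*where*
$$\xi=2n\sqrt{\frac{(n+1)(\varepsilon+\ln d)}d}+\frac{4n}d+2n\delta .$$

**The Dataset Distribution.** Independently for each $j\in[d]$, choose a uniform vertex $u_j$, a uniform neighbor $v_j$ of $u_j$, and a uniform threshold $t_j\in\{0,\dots,n\}$. Set $x_i[j]=v_j$ if $i\le t_j$, and $x_i[j]=u_j$ otherwise. This places a column of the Boneh–Shaw code [BS98] on each of $d$ random edges.

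Call $f_1,\dots,f_d$ *predictable* if each $f_j\in[-1,1]$ is a function of $\mu$, the $d$ chosen edges, and $t_1,\dots,t_{j-1}$. For such a sequence define
$$\Phi_f(t)=\frac1d\sum_{j=1}^d\mathbb E[f_j\mid t_j=t].$$

**Lemma 6.** *For every predictable sequence and all $t,t'\in\{0,\dots,n\}$, we have $|\Phi_f(t)-\Phi_f(t')|\le\xi$.*

*Proof.* Fix $i\in[n]$ and let $S=\{j:t_j\in\{i-1,i\}\}$. For $j\in S$, let $\chi_j=1$ if $t_j=i$, and $\chi_j=-1$ otherwise. Put $Z=\sum_{j\in S}\chi_jf_j$. Then
$$\mathbb E[Z]=\frac d{n+1}\big(\Phi_f(i)-\Phi_f(i-1)\big).$$

Condition on the edges, on $S$, and on the thresholds outside $S$. The signs $\chi_j$ are then independent and uniform, and they affect only row $i$.

Let $D^\circ$ be $D$ with row $i$ replaced by $(u_1,\dots,u_d)$. Define $Z^\circ$ like $Z$, but with $\mu\leftarrow M(D^\circ)$. This $\mu$ is independent of the signs, and $f_j$ depends only on $\mu$ and earlier signs. With $\theta=\sqrt{2|S|(\varepsilon+\ln d)}$, Azuma's inequality gives $\Pr[|Z^\circ|>\theta]\le2e^{-\varepsilon}/d$.

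Applying differential privacy for each value of the signs gives $\Pr[|Z|>\theta]\le2/d+\delta$. So the conditional expectation of $|Z|$ is at most $\theta+|S|(2/d+\delta)$. Since $\mathbb E|S|=2d/(n+1)$, Jensen's inequality yields $|\Phi_f(i)-\Phi_f(i-1)|\le\xi/n$. Summing over $i$ proves the lemma. ∎

**Lemma 7.** *Let $\varphi:V\to[0,1]$ have mean $\bar\varphi$. There is a function $\psi$ from directed edges to $[-1,1]$, with $\psi(u,v)=-\psi(v,u)$, such that for every vertex $u$ and a uniform neighbor $v$,*
$$\mathbb E_v[\psi(u,v)]=\eta\,(\varphi(u)-\bar\varphi).$$

*Proof.* Let $\Delta$ be the degree. Give each edge capacity 1, and give vertex $u$ the supply $\eta\Delta(\varphi(u)-\bar\varphi)$. The supplies sum to zero. Hence the total supply of any set $S$ has absolute value at most $\eta\Delta\min\{|S|,|V\setminus S|\}$, which is at most the capacity of its cut. By the max-flow min-cut theorem, some flow $\psi$ meets all the supplies. ∎

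*Proof of Proposition 1.* Let $\mu_j$ be the distribution of coordinate $j$ under $\mu$, conditioned on the earlier coordinates being $x_1[1],\dots,x_1[j-1]$. If this condition has probability zero, let $\mu_j$ be uniform. Define
$$\varphi_j(z)=\frac{\log^+(|V|\mu_j(z))}{\log|V|}\in[0,1].$$
The chain rule gives
$$\frac{\log^+(|\mathcal X|\mu(x_1))}{\log|\mathcal X|}\le\frac1d\sum_j\varphi_j(x_1[j])\le\frac1d\sum_j\big(\varphi_j(u_j)+\varphi_j(v_j)\big). \tag{4}$$
Put $\zeta=1/\log|V|$. Since $\log^+z\le\log(1+z)$, Jensen's inequality shows that $\bar\varphi_j\le\zeta$.

Let $\psi_j$ be the flow that Lemma 7 provides for $\varphi_j$, chosen by a fixed rule. The three sequences $\varphi_j(u_j)$, $\varphi_j(v_j)$ and $\psi_j(u_j,v_j)$ are predictable. Denote the corresponding functions by $\Phi_u$, $\Phi_v$ and $\Phi_\psi$.

When $t_j=0$, the dataset does not involve $v_j$. So $v_j$ remains a uniform neighbor of $u_j$ given the dataset and $\mu$. When $t_j=n$, the same holds with $u_j$ and $v_j$ exchanged. Lemma 7 therefore gives
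$$\Phi_\psi(0)\ge\eta(\Phi_u(0)-\zeta),\qquad\Phi_\psi(n)\le-\eta(\Phi_v(n)-\zeta).$$
By Lemma 6 for $\Phi_\psi$, it follows that $\Phi_u(0)+\Phi_v(n)\le\xi/\eta+2\zeta$. By Lemma 6 for $\Phi_u$ and $\Phi_v$,
$$\Phi_u(t)+\Phi_v(t)\le(2+1/\eta)\xi+2\zeta\qquad\text{for every }t.$$
The expectation of the right side of (4) is the average of this quantity over $t$. ∎

*Proof of Theorem 4, part 2.* Post-process the output of the mechanism as follows. Suppose it is a scheme of rate at most $1-\gamma$ and the set $G=\{x:\mathrm{Dec}(\mathrm{Enc}(x))=x\}$ is nonempty. Then let $\mu$ be uniform on $G$. Otherwise let $\mu$ be uniform on $\mathcal X_k$.

The map $\mathrm{Enc}$ is injective on $G$, so $|G|\le|\mathcal X_k|^{1-\gamma}$ in the first case. The datasets of Proposition 1 for $H_N$ are clusters. Hence the expectation in that proposition is at least $\alpha\gamma$.

On the other hand, $\eta$ is a constant by Theorem 3, and $\log|V_N|\ge k$. For $n,\varepsilon\le k^c$ and $d=k^{4c+2}$ we have $\xi=O(1/k+n\delta)$. ∎

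## 4 Security of Guarded Programs

We now prove Theorem 5. Fix $v$, $E_0$ and $g$. For a program $C$ built from the random key $K$, write
$$\mathrm{View}(C)=\big(F_K|_{E_0},\ i\mathcal O(C)\big).$$
We will transform $\mathrm{Guard}[K,v,g]$, by steps that preserve the view up to indistinguishability, into a program that rejects all paths longer than $R$.

### 4.1 The Hybrid Programs

Choose $s=(s_1,\dots,s_k)$ uniformly from $\{1,2\}^k$. Define
$$\beta_{k+1}=1,\qquad\beta_h=\beta_{h+1}+s_h,\qquad B_h=\{(\beta_h-1)w+1,\dots,\beta_hw\}.$$
Thus $B_k,B_{k-1},\dots,B_1$ are disjoint blocks of $w$ positions. They occur in this order along a path, and all lie beyond position $w$.

The hybrid programs are indexed by a level $m\in[k]$ and an efficient predicate $S$ on paths, which may use the labels.

> **Algorithm 3.** $Q[m,S]$
>
> **Constants:** $K,v,g,s$
>
> **Input:** a vertex $z$
>
> 1. Find the path $\pi$ from $v$ to $z$ as in Algorithm 1, or output $\bot$. Let $t$ be its length. Raise a flag.
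> 2. For $h=k,k-1,\dots,1$:
>
>    (a) If the flag is down, or $h>m$, or $\tau_h\le(\beta_h-1)w$, set $\sigma_h=\tau_h$.
>
>    (b) Otherwise, if $h=m$ and $S(\pi)=1$, let $\sigma_h$ be the position of the first $h$-cut edge after position $\beta_hw$, or $\infty$ if there is none.
>
>    (c) Otherwise set $\sigma_h=\beta_hw$.
>
>    Then, if $\sigma_h\notin B_h$, lower the flag.
> 3. If $t<\sigma_h+hL$ for every $h$, output $g(z)$. Otherwise output $\bot$.

Let $\mathbf 0$ be the predicate that is always false. Let $\mathrm{Pass}_m(\pi)=1$ exactly when $\pi$ has length at least $\beta_mw$ and has no $m$-cut edge at a position in $B_m$.

Informally, $Q[m,\mathrm{Pass}_m]$ forgets where in $B_m$ a flagged path is cut. The program $Q[m,\mathbf 0]$ goes further, and treats every flagged path as cut at level $m$ by the end of $B_m$. We pass through the sequence
$$\mathrm{Guard},\quad Q[1,\mathrm{Pass}_1],\quad Q[1,\mathbf 0],\quad Q[2,\mathrm{Pass}_2],\quad Q[2,\mathbf 0],\quad\dots,\quad Q[k,\mathbf 0].$$

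### 4.2 Indistinguishability of the Hybrids

**Lemma 8.** *For uniform $s$, we have $\mathrm{View}(\mathrm{Guard}[K,v,g])\approx\mathrm{View}(Q[1,\mathrm{Pass}_1])$.*

*Proof.* For a circuit $T$, let $C_T$ be the following variant of the guarded program. It computes $\tau_1,\dots,\tau_k$. If all are finite, it sets $a_h=\lceil\tau_h/w\rceil$ and $a_{k+1}=1$. If the sequence $(a_h-a_{h+1})_{h\in[k]}$ lies in $\{1,2\}^k$ and $T$ accepts it, the program replaces $\tau_1$ by $a_1w$. It then applies test (1).

Apply Lemma 1 with $s$ as the hidden point, identifying $\{1,2\}^k$ with $\{0,1\}^k$. The program $C_T$ depends on $s$ only through $T$, so $\mathrm{View}(C_{T^{\rm off}})\approx\mathrm{View}(C_{T^{\rm on}})$. Assume the event in part 1 of that lemma, which fails with negligible probability.

Then $C_{T^{\rm off}}$ computes the same function as $\mathrm{Guard}[K,v,g]$. The program $C_{T^{\rm on}}$ replaces $\tau_1$ by $\beta_1w$ exactly when $\tau_h\in B_h$ for every $h$. The program $Q[1,\mathrm{Pass}_1]$ makes the same replacement. Its only other change is to replace $\tau_1=\infty$ by $\beta_1w$ on some paths shorter than $\beta_1w$, and on those paths both values pass the test. So $C_{T^{\rm on}}$ and $Q[1,\mathrm{Pass}_1]$ compute the same function. The security of $i\mathcal O$ completes the proof. ∎

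The next step is the reason for staggering the delays.

**Lemma 9.** *For $2\le m\le k$ and all $K$ and $s$, the programs $Q[m-1,\mathbf 0]$ and $Q[m,\mathrm{Pass}_m]$ compute the same function.*

*Proof.* The programs apply the same rules at every level except $m$. They also agree at level $m$ unless the flag is up and $\tau_m>(\beta_m-1)w$. Suppose this happens. There are three cases.

*Case 1: $\tau_m\in B_m$.* The first program sets $\sigma_m=\tau_m$, and the second sets $\sigma_m=\beta_mw$. Both keep the flag up, so they compute the same values at all lower levels. In particular $\sigma_{m-1}\le\beta_{m-1}w\le(\beta_m+2)w$. Since $L=3w$, in both programs
$$\sigma_{m-1}+(m-1)L\le(\beta_m-1)w+mL<\sigma_m+mL .$$
So the test at level $m$ is implied by the test at level $m-1$, and the outputs agree.

*Case 2: $\tau_m>\beta_mw$ and $t\ge\beta_mw$.* Then $\mathrm{Pass}_m(\pi)=1$, and both programs set $\sigma_m=\tau_m$.

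*Case 3: $\tau_m=\infty$ and $t<\beta_mw$.* The first program lowers the flag and sets $\sigma_h=\tau_h$ for all $h\le m$. The second replaces some of these values by $\beta_hw>t$. Each replaced value was $\infty$: for $h<m$, a replacement requires $\tau_h>(\beta_h-1)w\ge\beta_mw>t$. The old and new values therefore both pass the test. ∎

**Lemma 10.** *For every $m\in[k]$ and every fixed $s$, we have $\mathrm{View}(Q[m,\mathrm{Pass}_m])\approx\mathrm{View}(Q[m,\mathbf 0])$.*

*Proof.* A fixed path is unlikely to satisfy $\mathrm{Pass}_m$, but this alone does not let us invoke indistinguishability obfuscation. We first turn $\mathrm{Pass}_m$ into a test for a hidden point.

*Step 1: An elimination tournament.* Let $\pi$ have length at least $\beta_mw$. Start with the list $0,1,\dots,2^k-1$, and process the $w$ edges of $\pi$ at positions in $B_m$ in order. At edge $e$, delete the entries whose current rank, counted from zero, is congruent to $F_K(e,m)$ modulo $q$. Call the final list $\mathrm{List}(\pi)$. For shorter paths, let $\mathrm{List}(\pi)$ be empty.

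A round deletes at least $\lfloor Y/q\rfloor$ entries from a list of size $Y$. So the new size $Y'$ satisfies $Y'-q\le(1-1/q)(Y-q)$. As $w=qk$,
$$|\mathrm{List}(\pi)|\le q+2^ke^{-k}<q+1 .$$

The final list is computable in polynomial time. First compute the size after each round. Then trace each final rank backwards. An entry of rank $r$ after the round at $e$ had, before that round, the rank equal to the $(r+1)$-st nonnegative integer not congruent to $F_K(e,m)$ modulo $q$.

*Step 2: Changing the labels.* Fix $y\in\{0,\dots,2^k-1\}$, and let $\mathrm{Win}_y$ be the predicate "$y\in\mathrm{List}(\pi)$". We show that
$$\mathrm{View}(Q[m,\mathrm{Pass}_m])\approx\mathrm{View}(Q[m,\mathrm{Win}_y]). \tag{5}$$
We puncture the key at one edge at a time, as in [SW14, CLTV15].

Consider the edges of the tree at $v$ whose depth lies in $B_m$. Order them by depth, breaking ties by name. Let $A$ be an initial segment of this order. It has a short description, namely its last element.

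Define a predicate $S_A$ as follows. It rejects paths shorter than $\beta_mw$. On other paths it sets $r=y$ and scans the edges $e$ at positions in $B_m$:

- If $e\notin A$, it rejects when $F_K(e,m)=0$.
- If $e\in A$, it rejects when $F_K(e,m)\equiv r\pmod q$. Otherwise it decreases $r$ by the number of integers in $[0,r)$ congruent to $F_K(e,m)$ modulo $q$.

If the scan finishes, it accepts. For empty $A$ this predicate is $\mathrm{Pass}_m$. When $A$ contains all the edges, it is $\mathrm{Win}_y$.

Let $e$ be the first edge after $A$, and put $A'=A\cup\{e\}$. The state of the flag on reaching level $m$ depends only on labels of levels above $m$ on the first $\beta_{m+1}w\le(\beta_m-1)w$ edges. It is therefore the same for all paths through $e$. Likewise, the part of the scan that precedes $e$ is the same for all paths through $e$ on which a scan takes place.

Define a shift $\Delta_e\in\mathbb Z_q$. If the flag is up and the scan reaches $e$, let $\Delta_e$ be the value of $r$ on arrival, modulo $q$. Otherwise let $\Delta_e=0$. The shift depends only on labels of edges preceding $e$. So it can be computed from the key punctured at $(e,m)$.

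We claim that $Q[m,S_{A'}]$ computes the same function as $Q[m,S_A]$ with the single label at $(e,m)$ changed to $F_K(e,m)-\Delta_e$. There are three kinds of path.

- Paths avoiding $e$ are unaffected.
- On paths through $e$ with the flag down, the predicate is not consulted, and the shift is zero.
- On paths through $e$ with the flag up, the label at $(e,m)$ can affect the output only through the predicate. If the scan reaches $e$, both versions reject there exactly when $F_K(e,m)\equiv r$. All later edges lie outside $A'$, so $r$ is not used again.

This proves the claim.

For $z\in\mathbb Z_q$, let $W(z)$ be the view of $Q[m,S_A]$ implemented with the punctured key and with $z$ hard-wired as the label at $(e,m)$. The labels on $E_0$ can be computed from the punctured key, because $e$ has depth greater than $w$. Consider the sequence
$$\mathrm{View}(Q[m,S_A]),\quad W(F_K(e,m)),\quad W(U),\quad W(F_K(e,m)-\Delta_e),\quad\mathrm{View}(Q[m,S_{A'}]),$$
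where $U$ is uniform in $\mathbb Z_q$. The first and last transitions are covered by the security of $i\mathcal O$. The middle two are covered by Theorem 2, since $U-\Delta_e$ is uniform given the punctured key.

Each transition has advantage at most $2^{-\Lambda^\kappa}\le2^{-2\nu-k}$, and there are at most $2^{2\nu}$ edges. The total advantage is at most $4\cdot2^{-k}$. This proves (5) for every $y$.

*Step 3: Removing the winner.* Sample $y$, $T^{\rm on}$ and $T^{\rm off}$ afresh by Lemma 1, reading $k$-bit strings as integers. For a circuit $T$, let $\mathrm{Any}_T$ be the predicate "$T$ accepts some entry of $\mathrm{List}(\pi)$". It is efficient by Step 1, and it depends on $y$ only through $T$.

Except with negligible probability, $\mathrm{Any}_{T^{\rm on}}$ equals $\mathrm{Win}_y$ and $\mathrm{Any}_{T^{\rm off}}$ equals $\mathbf 0$. Hence
$$\mathrm{View}(Q[m,\mathrm{Win}_y])\approx\mathrm{View}(Q[m,\mathrm{Any}_{T^{\rm on}}])\approx\mathrm{View}(Q[m,\mathrm{Any}_{T^{\rm off}}])\approx\mathrm{View}(Q[m,\mathbf 0]).$$
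Together with (5), this proves the lemma. ∎

*Proof of Theorem 5.* Lemmas 8–10 give a chain of $2k$ indistinguishable steps from $\mathrm{Guard}[K,v,g]$ to $Q[k,\mathbf 0]$, with $s$ uniform. In $Q[k,\mathbf 0]$ the flag is up at level $k$, so $\sigma_k\le\beta_kw\le3w$. This program therefore evaluates $g$ only on paths of length less than $3w+kL=R$.

Replacing $g$ by $g'$ does not change the function it computes, so the security of $i\mathcal O$ allows this replacement. Running the chain backwards with $g'$ leads to $\mathrm{Guard}[K,v,g']$. ∎

## A Missing Proofs

### A.1 Proof of Lemma 1

Bitansky, Paneth and Wichs [BPW16] show that indistinguishability obfuscation and one-way functions yield a keyed family of one-way functions that are injective with overwhelming probability over the key.

Sample such a function $f$ on $\{0,1\}^k$, and sample uniform $y,r\in\{0,1\}^k$. For a bit $\beta$, let $T_\beta$ be the circuit that accepts $y'$ exactly when $f(y')=f(y)$ and $\langle r,y'\rangle=\beta$ modulo 2. Take $\beta=\langle r,y\rangle$ for $T^{\rm on}$, and the opposite bit for $T^{\rm off}$.

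Part 1 holds whenever $f$ is injective. Each circuit is built from $(f,f(y),r,\beta)$ alone. By the Goldreich–Levin theorem [GL89], both choices of $\beta$ are indistinguishable from a uniform bit given $(f,f(y),r)$. This proves part 2. ∎

### A.2 Proof of Lemma 2

Let $\mathrm{SL}_2(\mathbb Z)$ act on the complex upper half-plane by fractional linear maps. The matrix $a$ adds 2 to $z$, and $b$ adds 2 to $1/z$. Define
$$U_{a^{\pm1}}=\{z:\pm\operatorname{Re}z>1\},\qquad U_{b^{\pm1}}=\{z:\pm\operatorname{Re}(1/z)>1\}.$$
The first two regions lie outside the unit circle, and the last two lie inside it. So the four regions are disjoint, and none contains the point $\mathrm i$.

Each generator $s$ maps $\mathrm i$, and every region other than $U_{s^{-1}}$, into $U_s$. By induction, a nonempty reduced word sends $\mathrm i$ into the region of its first letter. A reduced word can therefore be read from its integer matrix one letter at a time, using rational arithmetic. In particular the group is free.

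Each generator has maximum absolute row sum 3. So a word of length at most $N-1$ has entries of absolute value at most $3^{N-1}<3^N/2$, and is determined by its residue modulo $3^N$. This proves that paths of length at most $N-1$ are unique.

To find the path from $v$ to $z$, lift $v^{-1}z$ to the integer matrix with entries in $(-3^N/2,3^N/2)$. If its determinant is not 1, report that there is no path. Otherwise strip off first letters as above. A path exists exactly when this process reaches the identity within $N-1$ steps. ∎
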